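\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,body={16cm,23.7cm}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tc}{\widetilde{c}}

\begin{document}

\title{\textbf{Historical claims problems in the long run}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study claims problems that are solved period after period by the \textit{historical operator}, which adds past losses to current claims. We consider rules that are consistent, scale invariant, resource monotonic and order preserving. Average awards converge for every constantly repeated problem if and only if the rule divides vanishing endowments in proportion to a power $a\in[0,\infty]$ of the claims. The limits form a one-parameter family of long-run rules. If averages must converge for every periodic sequence of problems, exactly three long-run rules remain: constrained equal awards ($a=0$), proportional ($a=1$) and constrained equal losses ($a=\infty$). Every rule in our class with $a=0$ or $a=1$ passes this test, and every one with another finite power fails it. For $a=\infty$ both outcomes occur: the exponential rule passes, whereas the constrained equal-losses rule itself fails.
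\end{abstract}

\noindent\textbf{\textit{JEL numbers}}\textit{: D63.}\medskip

\noindent\textbf{\textit{Keywords}}\textit{: claims, history, operator, arrears, stability, regular variation.}

\section{Introduction}

Since \cite{ONeill}, the division of an endowment that falls short of the claims on it has mostly been studied as a one-time event \citep[see][]{Thomson}. Yet water, budgets and relief supplies are rationed again and again among the same agents, and those who lost yesterday expect it to count today.

\cite{GMMS} formalize that expectation with the \textit{historical operator}. Each agent's accumulated losses, or \textit{arrears}, are added to her current claim, and a standard rule is applied. Any award in excess of a current claim is then shared equally among the agents who are still rationed. Those authors characterize the operator. They close by suggesting that it may give a dynamic rationale for the classical rules, like the one that \cite{FR} gave for three bargaining solutions.

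Their results concern a single date, with history given. But the operator produces its own history, as today's losses enter tomorrow's claims. A dynamic rationale therefore requires knowing whether the process settles down, and what it settles on. We address both questions for \textit{regular} rules: those that are consistent, scale invariant, resource monotonic and order preserving.

We first let one problem be repeated forever. Average awards converge for all problems if and only if the rule has an \textit{index} $a\in[0,\infty]$, meaning that it divides vanishing endowments in proportion to the $a$-th powers of the claims (Theorem \ref{constant}). The limit, which we call the \textit{long-run rule}, depends only on $a$. Repetition alone thus leaves a continuum of rules.

We then let problems vary. A rule is \textit{stable} if average awards converge for every periodic sequence of problems. Stability says nothing about what the limit should be. Nevertheless, our main result (Theorem \ref{main}) is the following.

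\begin{quote}
\textit{The long-run rules of the stable regular rules are exactly the constrained equal-awards, proportional and constrained equal-losses rules.}
\end{quote}

It has two parts. All regular rules with index $0$ or $1$ are stable, and so is the exponential rule, whose index is $\infty$. For these rules, convergence extends to bounded stationary ergodic environments, initial arrears are irrelevant, and we identify the objective that the operator minimizes in the long run (Theorem \ref{stable}). For every regular rule with any other finite index, there is a periodic sequence along which even average awards oscillate forever (Theorem \ref{unstable}). Rules with index $\infty$ need not be stable: the constrained equal-losses rule itself is not (Proposition \ref{cel}). We do not classify the stable rules with that index.

The closest static result is due to \cite{Moulin}, who characterizes the same three rules by equal treatment of equals, scale invariance, consistency, composition up and composition down. \cite{Schlegel} finds the larger family that appears without scale invariance. We use no composition axiom, and the three rules emerge as limits of other rules. The long-run rules with $0<a<\infty$ are not new as formulas: they belong to the loss calibrated methods that \cite{MS} introduced for bipartite rationing. History also enters the aggregator operators of \cite{MV} and the credit mechanisms studied by \cite{ZF}, but through other statistics than arrears. In queueing theory, \cite{Walton} obtains a selection result of a similar flavor for proportional fairness, under different hypotheses. We know of no earlier analysis of the iterated historical operator.

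Several of our tools are borrowed. The index is an instance of regular variation \citep{BGT}. The proof of Theorem \ref{stable} adapts potential arguments for smooth fictitious play \citep{HS}. That of Theorem \ref{unstable} uses invariant quadratic cones, as in \cite{Smith}. Proposition \ref{cel} reproduces, with claims problems, an outward spiral of the kind found by \cite{Shapley} and \cite{BE}.

Section 2 sets out the model. Section 3 treats constant sequences and Section 4 varying ones. Section 5 concludes.

\section{Model and basic concepts}

\subsection{Claims problems}

A \textbf{problem} consists of a finite set $N\subset\mathbb{N}$ of $n$ agents, claims $c\in\mathbb{R}^N_+$ with $C=\sum_i c_i>0$, and an endowment $E\in[0,C]$. Its set of \textbf{allocations} is $X(c,E)=\{x:0\le x\le c,\ \sum_i x_i=E\}$. A \textbf{rule} $R$ selects an allocation $R(c,E)$ for each problem. We write $|\cdot|$ for the Euclidean norm, $e_i$ for the unit vectors, $\one$ for the vector of ones, and $\Sigma$ for the unit simplex of $\mathbb{R}^N$.

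A rule is \textbf{regular} if it satisfies the following four axioms, where $x=R(c,E)$.

\textbf{Consistency}. $R(c_M,\sum_{i\in M}x_i)=x_M$ for each $M\subset N$ with $c_M\neq0$.

\textbf{Scale invariance}. $R(\theta c,\theta E)=\theta x$ for each $\theta>0$.

\textbf{Resource monotonicity}. $R(c,E')\ge x$ whenever $E\le E'\le C$.

\textbf{Order preservation}. If $c_i\le c_j$, then $x_i\le x_j$ and $c_i-x_i\le c_j-x_j$.

The following rules are regular. In each formula, $\delta$ is chosen so that awards sum to $E$. The \textbf{constrained equal-awards} rule gives $\min\{c_i,\delta\}$, the \textbf{proportional} rule gives $\delta c_i$, and the \textbf{constrained equal-losses} rule gives $\max\{0,c_i-\delta\}$. The \textbf{exponential} rule gives $c_ie^{-\delta/c_i}$, with $\delta\in[0,\infty]$, to each agent with a positive claim. It is order preserving because this expression has slope in $[0,1]$ as a function of $c_i$.

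For $0<a<\infty$, let $R^a$ be the rule that selects, when $0<E<C$, the allocation with
\[
x_i=\delta\,(c_i-x_i)^a\qquad\text{for each } i\in N.
\]
It is also regular, and $R^1$ is the proportional rule. We let $R^0$ and $R^\infty$ denote the constrained equal-awards and constrained equal-losses rules.

Our first lemma follows from a familiar replication argument \citep[cf.][]{CT}.

\begin{lemma}\label{compare}
A regular rule $R$ is invariant under relabelings of the agents. Moreover, if $c\le c'$ and $E\le C$, then $R_i(c',E)\le R_i(c,E)+c'_i-c_i$ for each $i\in N$.
\end{lemma}

\begin{proof}
Let $i\mapsto i'$ be a bijection from $N$ onto a disjoint set $N'$, and give $i'$ the claim $c_i'$. Let $x$ and $x'$ be the awards of $N$ and $N'$ when each divides $E$ separately. Let $u(F)$ be the awards when $N\cup N'$ divides $F$. Each coordinate of $u$ is nondecreasing and they sum to $F$, so $u$ is continuous. Hence $N$ receives a total of $E$ at some $F$, and $N'$ does so at some $F'$. By consistency, $u_i(F)=x_i$ and $u_{i'}(F')=x'_i$.

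If $F\le F'$, then $x_i\le u_i(F')\le x_i'$ for each $i$, so $x=x'$. If $F'\le F$, then $x_i'\le u_{i'}(F)\le x_i+c_i'-c_i$. Taking $c'=c$ gives invariance under relabelings onto disjoint sets, and hence under all relabelings. The inequality follows.
\end{proof}

\subsection{Sequences of claims problems}

Fix $N$, a sequence of problems $(c^t,E^t)_{t\ge1}$, and initial \textbf{arrears} $\Delta^0\in\mathbb{R}^N_+$. Applying the \textbf{historical operator} to $R$ at every date gives
\begin{equation}\label{dyn}
\begin{aligned}
\tc^{\,t}&=c^t+\Delta^{t-1}, & y^t&=R(\tc^{\,t},E^t),\\
x^t_i&=\min\{c_i^t,\,y_i^t+\lambda^t\},\qquad & \Delta^t&=\Delta^{t-1}+c^t-x^t,
\end{aligned}
\end{equation}
where $\lambda^t\ge0$ is such that $\sum_ix_i^t=E^t$. We call $y^t$ the \textbf{tentative allocation} and $\frac1T\sum_{t\le T}x^t$ the \textbf{average awards}. Note that $\tc^{\,t}=\Delta^t+x^t$ and $x_i^t\ge\min\{c_i^t,y_i^t\}$.

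The step from $y^t$ to $x^t$ is the Euclidean projection $\Pi_{c,E}$ onto $X(c,E)$. Indeed, omitting dates, for each $x'\in X(c,E)$,
\[
\langle x-y,x'-x\rangle=\sum_i(x_i-y_i-\lambda)(x_i'-x_i)\ge0,
\]
as the $i$-th term vanishes unless $x_i=c_i$, and then both factors are nonpositive. Thus the step is $1$-Lipschitz in $y$, and
\begin{equation}\label{proj}
|x'-y|^2\ge|x-y|^2+|x'-x|^2.
\end{equation}
It is also jointly continuous in $(c,E,y)$, because $x$ is unique and $\lambda$ can be taken in $[0,E]$. We write $\Pi^t$ for $\Pi_{c^t,E^t}$.

Suppose that average awards converge whenever a single problem is repeated forever from $\Delta^0=0$. The map assigning that limit to each problem is then the \textbf{long-run rule} of $R$. Our central requirement is stronger.

\textbf{Stability}. For each $N$ and each periodic sequence of problems, with $\Delta^0=0$, average awards converge.

For a periodic sequence, average awards converge if and only if $\Delta^t/t$ does.

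\subsection{The index of a rule}

Let $R$ be regular. For $r\ge0$ and $0<\eps\le1$, let
\[
p(r,\eps)=R_1\big((r,1),\eps\big)/\eps .
\]
By Lemma \ref{compare}, raising $r$ cannot raise the award of agent 2. So $p$ is nondecreasing in $r$, with $p(0,\eps)=0$ and $p(1,\eps)=1/2$. By resource monotonicity, $\eps p$ and $\eps(1-p)$ are nondecreasing in $\eps$, whence
\begin{equation}\label{slow}
|p(r,\eps)-p(r,\eps')|\le1-\eps'/\eps\qquad\text{for }\eps'\le\eps.
\end{equation}
For $r\le1$, let $\rho=p/(1-p)$ be the ratio of the two awards. We say that $R$ has \textbf{index} $a\in[0,\infty]$ if
\[
\lim_{\eps\to0}\rho(r,\eps)=r^a\qquad\text{for each }r\in(0,1),
\]
where $r^\infty=0$. The rule $R^a$ has index $a$, the Talmud rule has index $0$, and the exponential rule has index $\infty$. Cassel's taxation rule $c_i^2/(c_i+\delta)$ \citep[see][]{Young} has index $2$. Some regular rules have no index.\footnote{Take $x_i=\delta h((c_i-x_i)/\delta)$ with $h(u)=u^3e^{\sin\log u}$ and $h(0)=0$. This rule is regular because $h(u)/u$ increases from $0$ to $\infty$. As $\eps\to0$, we have $\delta\to\infty$ and $\rho=r^3\exp\{\sin\log(r/\delta)-\sin\log(1/\delta)\}+o(1)$, which has no limit for $r=1/2$.}

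For $0<a<\infty$, let $W(z)\in\Sigma$ be given by $W_i(z)=z_i^a/\sum_jz_j^a$.

\begin{lemma}\label{shares}
Let $R$ be regular with index $a$. Fix $N$, $\eta\in(0,1)$ and an upper bound on $E$, and let $y=R(z,E)$. As $m=\max_jz_j\to\infty$, the following hold uniformly.
\begin{enumerate}
\item[(i)] If $0<a<\infty$, then $y=E\,W(z)+o(1)$.
\item[(ii)] If $a=0$, then $y_i=\max_jy_j-o(1)$ whenever $z_i\ge\eta m$.
\item[(iii)] If $a=\infty$, then $y_i=o(1)$ whenever $z_i\le(1-\eta)m$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $E>0$. Let $z_j=m$, so that $y_j>0$ is the largest award. By consistency, scale invariance and Lemma \ref{compare}, $y_i/y_j=\rho(z_i/m,(y_i+y_j)/m)$ for $i\ne j$. The functions $\rho(\cdot,\eps)$ are nondecreasing from $0$ to $1$. Their convergence is therefore uniform on $[0,1]$ in case (i), on $[\eta,1]$ in case (ii), and on $[0,1-\eta]$ in case (iii).
\end{proof}

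\section{Constant sequences}

Our first result says which regular rules have a long-run rule, and what it is.

\begin{theorem}\label{constant}
A regular rule has a long-run rule if and only if it has an index. If the index is $a$ and a problem $(c,E)$ is repeated forever, then average awards converge to $R^a(c,E)$, whatever the initial arrears.
\end{theorem}

\begin{proof}
Suppose first that $R$ has a long-run rule. We construct the index in two steps.

\emph{Step 1: $p(r,\eps)$ converges for all but countably many $r\in(0,1)$.} Let $\underline p(r)$ and $\overline p(r)$ be its lower and upper limits as $\eps\to0$. It suffices to show that $\overline p(r)\le\underline p(r')$ for $0<r<r'<1$, as the intervals $(\underline p(r),\overline p(r))$ are then pairwise disjoint.

Suppose instead that $\underline p(r')+3\eta<q<\overline p(r)-3\eta$ for some $q$ and some $\eta>0$. Pick $s\in(r,r')$ and repeat the problem with $c=(q+s,\,2-q)$ and $E=1$. Let $\xi$ be the limit of the average award of agent 1. Then
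\[
\tc^{\,t}/t\to(q+s-\xi,\ \beta),\qquad\text{where }\beta=1-q+\xi>0.
\]
As $c_2>1$, we have $x_1^t=\min\{q+s,\,p(r_t,\eps_t)\}$, with $r_t=\tc^{\,t}_1/\tc^{\,t}_2$ and $\eps_t=1/\tc^{\,t}_2\sim1/(\beta t)$.

If $\xi\ge q$, then $r_t<r'$ for large $t$. There are arbitrarily large real $T$ with $p(r',1/(\beta T))<q-3\eta$. For those $T$, \eqref{slow} gives $x_1^t\le q-\eta$ throughout the window $T\le t\le(1+\eta)T$. But the mean of $x_1^t$ over this window tends to $\xi\ge q$, a contradiction. If $\xi\le q$, then $r_t>r$ for large $t$. The same argument gives windows on which $x_1^t\ge q+\min\{s,\eta\}$, again a contradiction.

\emph{Step 2: the limit is a power.} Let $g(r)=\lim_{\eps\to0}\rho(r,\eps)$ on the set $G\subset(0,1)$ where it exists. Suppose $r,s,rs\in G$, and let $y=R((rs,s,1),\eps)$. By consistency and scale invariance, $y_1/y_3\to g(rs)$ and $y_2/y_3\to g(s)$. If $g(s)=0$, then $g(rs)=0$ by monotonicity. Otherwise $y_2>0$ for small $\eps$, and $y_1/y_2\to g(r)$. In both cases $g(rs)=g(r)g(s)$.

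As $G$ has a countable complement, the left limit $g_-$ satisfies this equation on all of $(0,1)$. A nondecreasing multiplicative function from $(0,1)$ to $[0,1]$ is either identically zero or positive. In the latter case it is a power, by Cauchy's equation. So $g_-(r)=r^a$ for some $a\in[0,\infty]$. This function is continuous on $(0,1)$, and so it equals $g$ on $G$. Monotonicity of $\rho$ in $r$ extends the convergence to every $r\in(0,1)$.

Conversely, suppose that $R$ has index $a$. We may assume $0<E<C$. Let $x^*=R^a(c,E)$ and $\ell=c-x^*$. Since $\sum_i\Delta_i^t/t\to\sum_i\ell_i>0$, it suffices to show that $\limsup\Delta_i^t/t\le\ell_i$ for all $i$, or that $\liminf\Delta_i^t/t\ge\ell_i$ for all $i$. We distinguish three cases.

\begin{itemize}
\item $0<a<\infty$. Agents with $c_i=0$ have constant arrears, and all others have $\ell_i>0$. Let $M_t=\max\{\Delta_i^t/\ell_i:c_i>0\}$, which tends to infinity, and let $i$ attain the maximum at date $t$. Then $\tc^{\,t}/M_t\le\ell+o(1)$, with equality in coordinate $i$. By Lemma \ref{shares}, $y_i^t\ge EW_i(\ell)-o(1)=x_i^*-o(1)$. Hence $x_i^t\ge x_i^*-o(1)$, and $M_t\le M_{t-1}+1+o(1)$. Thus $\limsup M_t/t\le1$.

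\item $a=\infty$. By Lemma \ref{compare}, $y_i^{t+1}\le y_i^t+c_i-x_i^t$. If $y_i^t\le c_i$, then $x_i^t\ge y_i^t$, and so $y_i^{t+1}\le c_i$. Thus, either $y_i^t\le c_i$ from some date on, or $i$ is always fully honored. In the latter case her arrears are constant, and $y_i^t\to0$ by Lemma \ref{shares}. In both cases $x_i^t\ge y_i^t-o(1)$. As both vectors sum to $E$, it follows that $x^t-y^t\to0$.

Now $\ell_i=\min\{c_i,\delta\}$ with $0<\delta<\max_jc_j$. Let $\beta=\liminf_t\max_j\Delta_j^t/t$. Then $C-E\le\sum_j\min\{c_j,\beta\}$, so $\beta\ge\delta$. Fix $\delta'\in(0,\delta)$. By Lemma \ref{shares}, $x_i^t=o(1)$ at the dates with $\Delta_i^t\le\delta't$. Let $s$ be the last date up to $T$ with $\Delta_i^s>\delta's$, or $0$ if there is none. Then
\[
\Delta_i^T\ge\delta's+c_i(T-s)-o(T)\ge T\min\{c_i,\delta'\}-o(T).
\]
It remains to let $\delta'\to\delta$.

\item $a=0$. This is a special case of Theorem \ref{stable} below, whose proof does not use the present theorem.\qedhere
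\end{itemize}
\end{proof}

\section{Varying sequences}

\subsection{Stable rules}

We prove convergence for a class of sequences larger than the periodic ones. Write $\omega^t=(c^t,E^t)$. The sequence is \textbf{ergodic}, with distribution $\mu$, if it lies in a compact set $\Omega$ carrying the probability measure $\mu$ and, for each continuous $f$ on $\Omega$,
\[
\lim_{K\to\infty}\ \limsup_{T\to\infty}\ \frac1T\sum_{t\le T}\Big|\frac1K\sum_{k=0}^{K-1}f(\omega^{t+k})-\int f\,d\mu\Big|=0.
\]
Periodic sequences are ergodic. So is almost every realization of a bounded stationary ergodic process, by the pointwise and mean ergodic theorems applied to a countable dense set of functions.

For an ergodic sequence, if $w^t\in\Sigma$ and $w^{t+1}-w^t\to0$, then for each continuous $f$ on $\Sigma\times\Omega$,
\begin{equation}\label{avg}
\sum_{t\le T}f(w^t,\omega^t)=\sum_{t\le T}\int f(w^t,\omega)\,d\mu(\omega)+o(T).
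\end{equation}
Indeed, by the Stone--Weierstrass theorem it suffices to consider $f=u(w)v(\omega)$. For fixed $K$, replacing $v(\omega^t)$ by $\frac1K\sum_{k<K}v(\omega^{t+k})$ changes the left-hand side by $o(T)$. Letting $K\to\infty$ gives \eqref{avg}.

We consider three types of rules, each with a measure $V$ of the burden of arrears $D\in\mathbb{R}^N_+$. Throughout, $0/0=0$.
\begin{center}
\begin{tabular}{ll}
regular rules with index $0$: & $V(D)=0$;\\
regular rules with index $1$: & $V(D)=\sum_iD_i^2\big/\big(2\sum_iD_i\big)$;\\
the exponential rule: & $V(D)=\max_iD_i$.
\end{tabular}
\end{center}

\begin{theorem}\label{stable}
Let $R$ be of one of these three types, and consider an ergodic sequence with distribution $\mu$. There is $w^*\in\Sigma$, depending only on $\mu$ and the type, such that, whatever the initial arrears,
\begin{equation}\label{track}
\frac1T\sum_{t\le T}\big|x^t-\Pi^t(E^tw^*)\big|\to0.
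\end{equation}
For index $0$, $\Pi^t(E^tw^*)=R^0(c^t,E^t)$. In all three cases, average awards converge to $\int\Pi_{c,E}(Ew^*)\,d\mu$, and $R$ is stable. Moreover, $(x^1,\dots,x^T)$ minimizes
\[
J_T(x)=V\Big(\sum_{t\le T}(c^t-x^t)\Big)+\sum_{t\le T}\frac{|x^t|^2}{2E^t}
\]
up to $o(T)$ among all sequences of allocations, including those chosen with hindsight.
\end{theorem}

\begin{proof}
The limit of average awards follows from \eqref{track} and \eqref{avg}, so we prove the other statements. Note that $V$ is Lipschitz, and that $|x|^2/(2E)$ is $1$-Lipschitz on $X(c,E)$. If $\int(C-E)\,d\mu=0$, any two sequences of allocations are at total distance $o(T)$, and we may take $w^*=\one/n$. We therefore assume that this integral is positive. Then $\max_i\Delta_i^t$ is of exact order $t$.

\emph{Index $0$.} Let $w^*=\one/n$ and $\hat x^t=\Pi^t(E^tw^*)=R^0(c^t,E^t)$. Let $\ell=\int(c-R^0(c,E))\,d\mu$. For $\theta=\max_jy_j^t+\lambda^t$, we have $\sum_j\min\{c_j^t,\theta\}\ge E^t$, and so $\hat x_i^t\le\min\{c_i^t,\theta\}$. Fix $\eta>0$. By Lemma \ref{shares}, it follows that $x_i^t\ge\hat x_i^t-o(1)$ at the dates with $\Delta_i^t>\eta t$. Starting from the last date up to $T$ at which $\Delta_i^t\le\eta t$, if there is one, we obtain
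\[
\Delta_i^T\le\Delta_i^0+\eta T+\sum_{t\le T}(c_i^t-\hat x_i^t)+o(T).
\]
Hence $\limsup\Delta_i^T/T\le\ell_i$ for each $i$. Comparing sums gives $\Delta^T/T\to\ell$.

If $\ell_i>0$, then $x_i^t\ge\hat x_i^t-o(1)$ at all large dates, and the two sides have the same limiting mean. If $\ell_i=0$, then both $c_i^t-x_i^t$ and $c_i^t-\hat x_i^t$ are nonnegative with limiting mean zero. This proves \eqref{track}. As $\hat x^t$ minimizes $|x|^2$ on $X(c^t,E^t)$, the statement on $J_T$ follows.

\emph{The other two types.} Let $b(w)=w-\frac12|w|^2\one$ for index $1$, and $b(w)=w$ for the exponential rule. In both cases $V(D)=\max_{w\in\Sigma}\langle b(w),D\rangle$. We claim that there are $w^t\in\Sigma$ with
\begin{equation}\label{pot}
w^{t+1}-w^t\to0,\qquad y^t-E^tw^t\to0,\qquad V(\Delta^T)=\sum_{t\le T}\langle b(w^t),c^t-x^t\rangle+o(T).
\end{equation}
It suffices to define them for large $t$.

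For index $1$, let $w^t=\Delta^t/\sum_i\Delta_i^t$. The first property is clear, and the second follows from Lemma \ref{shares}. The third holds because $\nabla V(\Delta^t)=b(w^t)$ and the Hessian of $V$ is $O(1/t)$ between $\Delta^{t-1}$ and $\Delta^t$.

For the exponential rule, let $m_t=\max_i\Delta_i^t$ and $\tau_t=m_t/\log m_t$, and let $w_i^t$ be proportional to $\exp(\Delta_i^t/\tau_t)$. We have $\tau_t\to\infty$, $\tau_t=o(t)$ and $\tau_t-\tau_{t-1}=O(1/\log t)$. Each exponent $\Delta_i^t/\tau_t$ changes by $O(\log t/t)$ per period, which gives the first property.

For the second, it suffices to consider dates along which $E^t$ is bounded away from zero. Write $z=\tc^{\,t}$, and let $z_j$ be its largest coordinate. From $E^t/n\le z_je^{-\delta/z_j}\le E^t$ we get $\delta\sim z_j\log z_j$. With $u_i=(z_j-z_i)/\tau_t$, it follows that, for $z_i>0$,
\[
\frac{y_i^t}{y_j^t}=\frac{z_i}{z_j}\exp\Big\{-(1+o(1))\frac{z_j}{z_i}\,u_i\Big\}=e^{-u_i}+o(1)=\frac{w_i^t}{w_j^t}+o(1).
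\]
The middle equality holds because $z_i/z_j\to1$ when $u_i$ is bounded, while both sides vanish when $u_i\to\infty$. If $z_i=0$, both ratios are $o(1)$.

For the third, let $H(D,\tau)=\tau\log\sum_ie^{D_i/\tau}$. Then $0\le H-V\le\tau\log n$ and $0\le\partial H/\partial\tau\le\log n$. Moreover, $\nabla_DH(\Delta^t,\tau_t)=w^t$, and the Hessian in $D$ is $O(1/\tau)$. Therefore
\[
H(\Delta^t,\tau_t)-H(\Delta^{t-1},\tau_{t-1})=\langle w^t,c^t-x^t\rangle+o(1),
\]
and summing over $t$ completes the proof of \eqref{pot}.

Now let $\psi(w,\omega,x)=\langle b(w),c-x\rangle+|x|^2/(2E)$. On $X(c,E)$, this differs from $|x-Ew|^2/(2E)$ by a term that does not depend on $x$. It is therefore minimized at $\Pi_{c,E}(Ew)$, and its minimum $\varphi(w,\omega)$ is continuous. Let $w^*$ maximize $\int\varphi(w,\omega)\,d\mu$ over $\Sigma$, with value $\varphi^*$. By \eqref{proj} and \eqref{avg}, uniformly over all sequences of allocations $\hat x$,
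\[
J_T(\hat x)\ge\sum_{t\le T}\psi(w^*,\omega^t,\hat x^t)\ge T\varphi^*+\sum_{t\le T}\frac{|\hat x^t-\Pi^t(E^tw^*)|^2}{2E^t}-o(T).
\]
For the actual awards, \eqref{pot} gives $x^t=\Pi^t(E^tw^t)+o(1)$. Hence, by \eqref{pot} and \eqref{avg},
\[
J_T(x)=\sum_{t\le T}\psi(w^t,\omega^t,x^t)+o(T)=\sum_{t\le T}\varphi(w^t,\omega^t)+o(T)\le T\varphi^*+o(T).
\]
The two displays prove the statement on $J_T$. Taking $\hat x=x$, and recalling that endowments are bounded, they also prove \eqref{track}.
\end{proof}

\subsection{Unstable rules}

We now exclude all other finite indices.

\begin{theorem}\label{unstable}
No regular rule with index $a\in(0,1)\cup(1,\infty)$ is stable.
\end{theorem}

The proof uses periods in which only two agents hold claims. Such a period moves arrears between those two agents, in response to the difference between their tentative awards. A list of such periods thus acts on tentative shares as a \textbf{Laplacian}, that is, a matrix
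\[
L=\sum_{i<j}k_{ij}\,d_{ij}d_{ij}^\top,\qquad d_{ij}=e_i-e_j,\quad k_{ij}\ge0.
\]
Lemma \ref{spectrum} finds a Laplacian for which this feedback produces growing oscillations. Lemma \ref{trap} makes the oscillations bounded and robust to errors. Robustness is needed because the index describes a rule only asymptotically. We write $W'(\ell)$ for the Jacobian of $W$ at $\ell$.

\begin{lemma}\label{spectrum}
Let $a\in(0,1)\cup(1,\infty)$. There are $N$, $\ell\in\mathbb{R}^N_{++}$ and a Laplacian $L$ such that $B=-LW'(\ell)$ has an eigenvalue with positive real part, but no positive real eigenvalue.
\end{lemma}

\begin{proof}
\emph{Step 1: an equation for the eigenvalues.} Take any $\ell$ and $L$. Let $P=\operatorname{diag}(\ell_i^{1-a})$ and $\sigma=a/\sum_i\ell_i^a$. Then $W'(\ell)=\sigma(I-W(\ell)\one^\top)P^{-1}$. Each complex vector can be written uniquely as $Pq+\beta\ell$ with $\one^\top q=0$, and
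\[
B(Pq+\beta\ell)=-\sigma Lq.
\]
So a nonzero number $\sigma s$ is an eigenvalue of $B$ if and only if $(sP+L)q$ is a multiple of $\ell$ for some $q\ne0$ with $\one^\top q=0$. Let $\operatorname{Re}s>0$. As $L$ is positive semidefinite, $sP+L$ is invertible, with
\begin{equation}\label{res}
\|(sP+L)^{-1}\|\le\big(\operatorname{Re}s\cdot\min_iP_{ii}\big)^{-1}.
\end{equation}
Hence $\sigma s$ is an eigenvalue if and only if $s$ is a zero of
\[
F(s)=\one^\top(sP+L)^{-1}\ell.
\]
If $s>0$ is real, let $q_i$ be the smallest coordinate of $q=(sP+L)^{-1}\ell$. Then $(Lq)_i\le0$, so $sP_{ii}q_i\ge\ell_i>0$ and $F(s)>0$. It only remains to choose $\ell$ and $L$ so that $F$ has a zero in the open right half-plane.

\emph{Step 2: four nodes.} Let $L_0$ be the Laplacian of the path $1$--$2$--$3$--$4$ with unit weights. For $\nu,\pi,m\in\mathbb{R}^4$, with $\pi$ positive, let
\[
F_0(s)=\nu^\top\big(s\operatorname{diag}(\pi)+L_0\big)^{-1}m.
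\]
For $\nu=e_1+71e_4$, $\pi=\one$ and $m=e_1$, Cramer's rule gives
\[
F_0(s)=\frac{(s^3+5s^2+6s+1)+71}{\det(sI+L_0)}=\frac{(s+6)(s^2-s+12)}{\det(sI+L_0)},
\]
which vanishes at $(1\pm\sqrt{-47})/2$. Let $\mathcal U$ be the set of triples $(\nu,\pi,m)$ of positive vectors for which $F_0$ has a zero in the open right half-plane. For positive vectors, $F_0$ is positive on the positive real axis, as in Step 1, so it is not identically zero. By Rouch\'e's theorem, $\mathcal U$ is nonempty and open. It is also invariant under multiplying any one of the three vectors by a positive number.

\emph{Step 3: four groups.} We claim that there are disjoint finite groups $N_1,\dots,N_4$ and numbers $\ell_i>0$ such that
\[
\nu_\alpha=\sum_{i\in N_\alpha}\ell_i^{\,0},\qquad\pi_\alpha=\sum_{i\in N_\alpha}\ell_i^{1-a},\qquad m_\alpha=\sum_{i\in N_\alpha}\ell_i\qquad(\alpha=1,\dots,4)
\]
defines a point of $\mathcal U$. The exponents $0$, $1-a$ and $1$ are distinct, precisely because $a\notin\{0,1\}$. List them as $\beta_1<\beta_2<\beta_3$. The closed convex cone generated by the vectors $(u^{\beta_1},u^{\beta_2},u^{\beta_3})$, $u>0$, contains $(1,0,0)$, $(0,0,1)$ and $(1,1,1)$. It therefore contains every positive vector whose middle coordinate is the smallest.

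Take a point of $\mathcal U$, and scale down whichever of $\nu,\pi,m$ corresponds to $\beta_2$, until all four triples $(\nu_\alpha,\pi_\alpha,m_\alpha)$, reordered accordingly, lie in that cone. As $\mathcal U$ is open, we may replace each triple by a finite combination of generators with positive rational coefficients. Multiplying by a common denominator makes all coefficients integers. These are the numbers of agents in each group with each value $\ell_i=u$.

\emph{Step 4: tying each group together.} Let $N=N_1\cup\dots\cup N_4$ and $L=L_1+\kappa L_2$. Here $L_1$ is the Laplacian of a path through one member of each group, in order, and $L_2$ links all pairs within the same group, both with unit weights. Fix $s$ with $\operatorname{Re}s>0$ and let $\kappa\to\infty$. By \eqref{res}, $q=(sP+L)^{-1}\ell$ stays bounded, so $L_2q\to0$. Any limit point of $q$ thus takes a constant value $\bar q_\alpha$ on each $N_\alpha$. Summing the equations $(sP+L)q=\ell$ over each group eliminates $L_2$, and gives $(s\operatorname{diag}(\pi)+L_0)\bar q=m$ in the limit. Hence $F(s)\to\nu^\top\bar q=F_0(s)$.

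By \eqref{res} and Vitali's theorem, the convergence is locally uniform in the open right half-plane. By Hurwitz's theorem, $F$ has a zero there for large $\kappa$.
\end{proof}

\begin{lemma}\label{trap}
Let $B$ be a real $n\times n$ matrix whose eigenvalues have maximal real part $1$, with $1$ not an eigenvalue. Let $\Psi:\mathbb{R}^n\to\mathbb{R}^n$ be bounded and continuous, with $\Psi(v)=Bv$ near $0$. Then there are $\gamma\in(0,1)$, $\eta>0$ and a nonempty compact set $K$ such that the map
\[
f(v)=-v+(1-\gamma)Bv+2\gamma\Psi(v)
\]
satisfies $|f(v)|>\eta$ and $v+h(f(v)+\zeta)\in K$ whenever $v\in K$, $0\le h\le\eta$ and $|\zeta|\le\eta$.
\end{lemma}

\begin{proof}
We use Lyapunov's theorem: if all eigenvalues of a real matrix have negative (positive) real parts, some positive definite quadratic form has a negative (positive) definite derivative along the associated linear vector field.

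Let $A=B-I$, which is invertible. We have $|f(v)-Av|\le\gamma C_0|v|$ for a constant $C_0$ independent of $\gamma$. Split $\mathbb{R}^n=U\oplus U'$ into the invariant subspaces on which the eigenvalues of $A$ have zero and negative real parts, respectively, and write $v=u+u'$. For small $\beta>0$, Lyapunov's theorem gives inner products on $U$ and $U'$ with
\[
(u,Au)\ge-\beta\|u\|^2,\qquad(u',Au')\le-2\beta\|u'\|^2.
\]
Let $Q_1(v)=\|u\|^2-\|u'\|^2$. Where $Q_1=0$, its derivative along $Av$ is at least $2\beta\|u\|^2$. We can therefore fix $\gamma$ so small that $f(v)\ne0$ for all $v\ne0$, and $\langle\nabla Q_1,f\rangle>0$ at all $v\ne0$ with $Q_1(v)=0$.

Near the origin, $f$ is the linear map $(1+\gamma)B-I$, whose eigenvalues on $U$ have real part $\gamma>0$. So there is a positive definite form $Q_2$ on $U$ such that $Q_2(u)$ has a positive derivative along $f$ when $v$ is small and $u\neq0$. Also, $f$ differs by a bounded term from the linear map $(1-\gamma)B-I$, whose eigenvalues have negative real parts. So some positive definite form $Q_3$ on $\mathbb{R}^n$ has a negative derivative along $f$ when $v$ is large. Let
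\[
K=\{v:\ Q_1(v)\ge0,\ \ Q_2(u)-r\ge0,\ \ r'-Q_3(v)\ge0\},
\]
with $r>0$ small and $r'$ large. This set is nonempty and compact, and it excludes $0$. Hence $|f|$ has a positive minimum on it.

Points of $K$ with $Q_2(u)=r$ are close to the origin, because $\|u'\|\le\|u\|$. Thus each of the three functions $\chi$ defining $K$ satisfies $\langle\nabla\chi,f\rangle>0$ wherever it vanishes in $K$. By compactness, $\max\{\chi,\langle\nabla\chi,f\rangle\}$ is bounded away from zero on $K$. Finally, uniformly on $K$,
\[
\chi\big(v+h(f(v)+\zeta)\big)=\chi(v)+h\big(\langle\nabla\chi(v),f(v)\rangle+O(\eta)\big),
\]
which is nonnegative when $\eta$ is small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{unstable}]
Take $N$, $\ell$, $L$ and $B$ from Lemma \ref{spectrum}, with the weights $k_{ij}$ rescaled so that the maximal real part of the eigenvalues of $B$ is $1$. Write $w=W(\ell)$ and $W'=W'(\ell)$, and let $[\,\cdot\,]_b$ denote truncation to $[-b,b]$. Apply Lemma \ref{trap} to
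\[
\Psi(v)=-\sum_{i<j}\big[k_{ij}\,d_{ij}^\top W'v\big]_1\,d_{ij},
\]
obtaining $\gamma$, $\eta$, $K$ and $f$. Let $b_0$ exceed $|k_{ij}d_{ij}^\top W'v|$ for all pairs and all $v\in K$.

\emph{Pair problems.} For $i<j$ and $k,b>0$, the \emph{pair problem} with parameters $(k,b)$ has endowment $E=2k$ and claims
\[
c_i=k(1+w_i-w_j)+b,\qquad c_j=k(1-w_i+w_j)+b,
\]
with all other claims zero. If the tentative allocation is $y$, then \eqref{dyn} awards $k+(y_i-y_j)/2$ to $i$ and the rest to $j$, unless one of the two claims binds. The two losses sum to $2b$. The vector of losses is therefore
\begin{equation}\label{pair}
b(e_i+e_j)-\big[k\,d_{ij}^\top(y/E-w)\big]_b\,d_{ij}.
\end{equation}

\emph{Cycles.} Let $\eps>0$ be small. A \emph{cycle} contains two pair problems for each pair with $k_{ij}>0$, with parameters
\[
\big((1-\gamma)k_{ij},\ \eps b_0\big)\qquad\text{and}\qquad\big(2\gamma k_{ij},\ 2\gamma\eps\big).
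\]
It ends with a problem with zero endowment. The claims in that problem are $\ell$ minus the sum of the vectors $b(e_i+e_j)$ over the pair problems, and they are positive for small $\eps$.

By \eqref{pair}, there is $\eta'>0$, independent of $\eps$, with the following property. Suppose that $v\in K$ and that, in each pair problem of a cycle,
\begin{equation}\label{close}
|y/E-w-\eps W'v|\le\eps\eta'.
\end{equation}
Then the total losses in that cycle are $\ell+\eps\big(v+f(v)+\zeta\big)$, with $|\zeta|\le\eta$. Fix $\eps$ so small that, for all $v\in K$, the vector $\ell+\eps v$ is positive and $|W(\ell+\eps v)-w-\eps W'v|\le\eps\eta'/2$.

\emph{The periodic sequence.} Choose $v^0\in K$ and large integers $m_0$ and $M$. The sequence repeats forever the following list: one problem with zero endowment and claims $D^0=m_0(\ell+\eps v^0)$, followed by $M$ cycles. Start without arrears, and number the cycles of the whole sequence $m=0,1,2,\dots$. Let $D^m$ be $D^0$ plus the losses in cycles $0,\dots,m-1$, and define $v^m$ by $D^m=(m_0+m)(\ell+\eps v^m)$.

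The arrears at the start of cycle $m$ are $D^m+\lfloor m/M\rfloor D^0$. So, throughout that cycle, and uniformly in $m$,
\[
\frac{\tc}{m_0+m}=\ell+\eps v^m+O\Big(\frac1{m_0}+\frac{m_0}M\Big).
\]
Choose first $m_0\ge1/\eta$ large enough, and then $M$ large enough. By Lemma \ref{shares}(i), \eqref{close} then holds with $v=v^m$ throughout cycle $m$, provided $v^m\in K$. In that case
\[
v^{m+1}=v^m+\frac{f(v^m)+\zeta^m}{m_0+m+1},\qquad|\zeta^m|\le\eta,
\]
and Lemma \ref{trap} gives $v^{m+1}\in K$. By induction, this holds for all $m$.

Suppose that average awards converge. Then $D^m/m$ converges, and so $v^m$ tends to some $v\in K$. But
\[
\langle f(v),v^{m+1}-v^m\rangle\ge\frac{|f(v)|\,(|f(v)|-\eta)-o(1)}{m_0+m+1},
\]
and the right-hand side sums to $+\infty$. This is a contradiction.
\end{proof}

\subsection{The characterization}

We can now combine the three theorems.

\begin{theorem}\label{main}
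A rule is the long-run rule of some stable regular rule if and only if it is the constrained equal-awards rule, the proportional rule, or the constrained equal-losses rule. A regular rule that does not have index $\infty$ is stable if and only if it has index $0$ or $1$.
\end{theorem}

\begin{proof}
Constant sequences are periodic. So, by Theorem \ref{constant}, a stable regular rule has an index $a$, and its long-run rule is $R^a$. By Theorem \ref{unstable}, $a\in\{0,1,\infty\}$. Conversely, by Theorem \ref{stable}, the regular rules with index $0$ or $1$ and the exponential rule are stable. By Theorem \ref{constant}, their long-run rules are $R^0$, $R^1$ and $R^\infty$.
\end{proof}

The first two of the three rules are themselves stable. The third is not, which is why we reached it through the exponential rule.

\begin{proposition}\label{cel}
The constrained equal-losses rule is not stable. Four agents suffice.
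\end{proposition}

\begin{proof}
Let $N=\{1,2,3,4\}$. The awards of this rule depend on $\tc$ only through the differences between its coordinates. We thus record arrears modulo $\one$, through the gaps $g_k=\Delta_4-\Delta_k$, $k=1,2,3$, with $k$ read modulo $3$. A problem with zero endowment adds its claims to the arrears. Modulo $\one$, it can therefore \emph{shift} them by any fixed vector.

\emph{Blocks.} Fix $k$ and $j\in\{k,k+1\}$. Let $b_4=1$, $b_k=0$, and $b_i=-1$ for the other two agents. Block $(k,j)$ has three periods: a shift by $b-e_4-e_j$; the problem with claims $e_4+e_j$ and endowment $1$; and a shift by $e_4-b$. If $\Delta$ denotes the arrears before the block, then $\tc=\Delta+b$ modulo $\one$ in the middle period. If $x$ is the allocation in that period, the whole block changes arrears by $e_4-x$.

Suppose that all gaps are at least $-1$, and let $p=\max\{0,-g_k\}\le1$. The tentative allocation is $y=(1-\frac p2)e_4+\frac p2e_k$. If $j=k+1$, then $x=(1-\frac p4)e_4+\frac p4e_{k+1}$, and $g$ increases by $\frac p4(\one+e_{k+1})$. If $j=k$, then $x=y$, and $g$ increases by $\frac p2(\one+e_k)$.

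The \emph{correction of $k$} consists of three blocks $(k,k+1)$ followed by one block $(k,k)$. Each of the first three multiplies $p$ by $3/4$. In terms of the initial value of $p$, which we call its \emph{size}, the correction adds to $g$ the nonnegative vector
\begin{equation}\label{corr}
\tfrac{37}{64}\,p\,(\one+e_{k+1})+\tfrac{27}{128}\,p\,(\one+e_k)=p\big(\one+\tfrac{47}{128}e_{k+1}-\tfrac{27}{128}e_{k+2}\big).
\end{equation}
In particular, it replaces $g_k$ by $\max\{0,g_k\}$.

\emph{Rounds.} A \emph{round} lowers all gaps by $1$ and then corrects $1$, $2$ and $3$. The periodic sequence repeats a shift of $g$ by $(0,0,1500)$, a round, and the opposite shift. Consecutive shifts cancel. From zero arrears, this amounts to repeating rounds from $g=(0,0,1500)$.

Every round starts with $g\ge0$ and $\min_kg_k=0$. Indeed, the gap that starts at zero must recover at least $1$, so by \eqref{corr} the three sizes sum to at least $1/2$. The last correction of positive size then leaves its own gap at zero. We use two consequences of \eqref{corr}.
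\begin{itemize}
\item[(a)] Call a round \emph{simple} if two gaps start at $1$ or more. If $g_k=0$ is the remaining gap, the round adds $\frac{47}{128}e_{k+1}-\frac{27}{128}e_{k+2}$ to $g$.
\item[(b)] A round that starts with $g_{k+2}\ge1$ raises $g_{k+1}-g_k$ by at least $\frac{27}{256}>\frac1{10}$. If it is not simple, it starts with $|g_{k+1}-g_k|<1$. So, in any stretch of consecutive rounds that all start with $g_{k+2}\ge1$, at most $20$ are not simple.
\end{itemize}
No gap falls by more than $1$ in a round. If $\sum_kg_k\ge1500$, some gap is therefore at least $1$ at the start of each of the next $500$ rounds. By (a) and (b), those rounds raise $\sum_kg_k$ by at least $480\cdot\frac{20}{128}-20\cdot3=15$. Hence $\sum_kg_k$ grows linearly.

If average awards converged, then $g$ divided by the number of rounds would have a nonzero limit. Some gap, say $g_{k+2}$, would tend to infinity. By (b), so would $g_{k+1}$. All late rounds would be simple with $g_k=0$, and by (a) each would lower $g_{k+2}$. This is a contradiction.
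\end{proof}

\section{Final remarks}

Among regular rules, the historical operator does provide a dynamic rationale for three classical rules. They are the only long-run rules compatible with convergent averages in all periodic environments. The Talmud rule is stable but is not one of the three. Its index is $0$, so it eventually acts as the constrained equal-awards rule.

Convergence does not mean that past losses are redressed. The second term of $J_T$ shows that the operator also pulls toward equal awards within each period. For instance, let claims alternate between $(1,2,0)$ and $(0,0,3)$, with endowment $1$. The proportional rule, applied without history, honors one third of every claim. With the operator, total losses are $4$ every two periods, and the limiting value $d$ of $x_1-x_2$ in the first problem solves $d=(-1-d)/4$. So $d=-1/5$. In the long run, agent 1 receives $40\%$ of her claims and agent 2 only $30\%$.

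Three questions remain open. The first is which regular rules with index $\infty$ are stable. The second is what happens on smaller domains, as our unstable sequences use zero claims and zero endowments, and the number of agents in Theorem \ref{unstable} depends on the index. The third is which long-run rules survive without scale invariance.

\end{document}
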